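# The Value of Incorrect Beliefs in Long Decision-Making Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo, Raman, Rhim, Goyal, and Varshney showed that incorrect beliefs about the prior can lower the Bayes risk of a two-agent cascade, by about one percent in their Gaussian example. We ask how large the gain can be for $N$ agents who share a continuous likelihood and whose beliefs may be tuned to $N$. No beliefs give exponentially small risk. This is the only general limit: for some unbounded signals, the correct prior learns arbitrarily slowly while a common incorrect belief attains any prescribed subexponential rate.

We then prove a lower bound over all beliefs when the belief update is order preserving. Under a regularity condition, one common belief matches it up to a constant factor. In this class, symmetric likelihoods such as the Gaussian allow only a bounded gain. If the log-likelihood ratio has exponential tails with scales $A\ge B>0$, optimal beliefs raise the polynomial decay exponent of the risk from $B$ to exactly $\min\{(A+B)/2,\,B+1\}$. Lastly, when the log-likelihood ratio is bounded below and has a nonincreasing hazard rate under the alternative, the correct prior fails to learn, and we solve the belief design problem for every $N$ by water-filling.

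## I. Introduction

In a decision-making cascade, agents test a binary hypothesis one after another, each using a private signal and all earlier decisions. Rhim and Goyal [1] and Seo *et al.* [2] let every agent hold her own belief about the prior, which she also attributes to her predecessors. They found that the true prior need not minimize the Bayes risk of the last agent. The optimal beliefs are analyzed in [2] for two agents and computed for three. In the Gaussian example given there, they reduce the risk from $0.2214$ to $0.2186$. This leaves open whether incorrect beliefs are a small correction or can change the rate of learning.

Cascades with a correct common prior are well studied. Wrong herds can form [3], [4], and they are excluded exactly when the likelihood ratio is unbounded on both sides [5]. Hann-Caruthers, Martynov, and Tamuz [6] related the speed of learning to the belief recursion along a run of identical decisions, and showed that the error is never exponentially small. Rosenberg and Vieille [7] characterized when the expected number of errors is finite. Monotonicity of the belief update, called order preservation in [2], is tied to log-concavity in [8] and to the absence of finite-time cascades in [9].

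Other departures from this model are known to help. They include agents who ignore the history [10], agents who underestimate the signals of others [11], and transfers offered by a planner [12]. With jointly designed decision rules, a tandem network learns as soon as the likelihood ratio is unbounded on one side [13]. For incorrect priors, the optimal risk exponent is known in star networks [14], where local agents do not observe each other. We know of no earlier result on the optimal risk in the cascade of [2] as $N$ grows.

This paper gives lower bounds that hold for all beliefs, together with beliefs that attain them. Throughout, the agents have identical continuous likelihoods, and the beliefs may depend on $N$. The table shows some consequences, where $\asymp$ means equality up to constant factors.

| Likelihood | Correct prior | Optimal beliefs |
|---|---|---|
| Gaussian shift | $R_N^\circ$ | $\asymp R_N^\circ$ |
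| Beta, tail scales $A\ge B>0$ | $N^{-B+o(1)}$ | $N^{-\min\{(A+B)/2,\,B+1\}+o(1)}$ |
| Energy detection, $d\ge2$ samples, SNR $A$ | $\asymp 1$ | $N^{-\min\{A/2,\,d/(d-2)\}+o(1)}$ |
| Constructed in Thm. 2 | at least any given $\delta_N\to0$ | at most any given $e^{-o(N)}$ |

Three facts explain the second and third rows. First, order-preserving agents essentially forget their beliefs at the first disagreement, so beliefs control only the initial run of decisions. Second, within that run a bias trades one type of error against the other, and the best trade yields their geometric mean. Third, a correct herd can be broken by mistake just before the end, and no beliefs can prevent this. We borrow from [6] the recursion along a run and the idea of isolating one long run among a geometric number of runs.

Sec. II states the model. Sec. III treats general likelihoods, and Sec. IV treats order-preserving ones. Sec. V computes risk exponents. Sec. VI gives the water-filling solution, and Sec. VII concludes.

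## II. Problem Description

The hypothesis $H\in\{0,1\}$ has prior $\mathbb P\{H=0\}=p_0\in(0,1)$. Given $H$, the private signals are i.i.d. Let $L_n=\log\frac{f(Y_n|1)}{f(Y_n|0)}$ be the log-likelihood ratio of the $n$th signal. We assume that it is finite and has a density. Write $\mathbb P_h$ for probability given $H=h$, and let
$$F_h(x)=\mathbb P_h\{L\le x\},\qquad S_h(x)=1-F_h(x).$$
Then $dF_1=e^x\,dF_0$. The endpoints of the support of $L$ are $\underline\ell<0<\overline\ell$, and either may be infinite.

Agent $n$ has belief $q_n\in(0,1)$ and makes the decision $\widehat H_n$. With costs $c_{10},c_{01}>0$, the risk of the cascade is
$$R_N=c_{10}p_0\,\mathbb P_0\{\widehat H_N=1\}+c_{01}(1-p_0)\,\mathbb P_1\{\widehat H_N=0\}.$$
Let $R_N^\circ$ be the risk when every $q_n$ equals $p_0$. Let $R_N^*$ be the infimum of the risk over $(q_1,\dots,q_N)$.

### A. Belief Update

We identify a belief with its cost-weighted log-odds $\tau_n=\log\frac{c_{10}q_n}{c_{01}(1-q_n)}$. In these coordinates, the recursion of [2, Thm. 1] uses the maps
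$$
\begin{aligned}
G_0(x)&=x+\log\frac{F_0(x)}{F_1(x)}=-\log\mathbb E_0\big[e^{L-x}\mid L\le x\big],\\
G_1(x)&=x+\log\frac{S_0(x)}{S_1(x)}=\log\mathbb E_1\big[e^{x-L}\mid L>x\big].
\end{aligned}\tag{1}
$$
After decisions $h_1,\dots,h_k$ with $k<n$, the log-odds of agent $n$ is $G_{h_k}\circ\dots\circ G_{h_1}(\tau_n)$. Its value at $k=n-1$ is her *threshold*. She decides 1 if and only if $L_n$ exceeds it.

If $L$ is bounded on one side, an agent may see a decision that she considers impossible. We cover this case by extending the maps continuously: $G_0(x)=0$ for $x\le\underline\ell$, and $G_1(x)=0$ for $x\ge\overline\ell$. From (1),
$$G_0(x)\ge\max\{x,0\},\qquad G_1(x)\le\min\{x,0\},\tag{2}$$
which contains the overturning principle of [5].

### B. Notations

Positive constants $c,C$ may change from line to line. They do not depend on $N$ or on the beliefs. With powers denoting iteration, define
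$$x_k=G_0^k(0),\quad y_k=-G_1^k(0),\quad a_k=e^{-x_k},\quad b_k=e^{-y_k}.$$
As we will see, $a_k$ and $b_k$ measure the chance that a wrong run of zeros or of ones, respectively, lasts $k$ steps. Exchanging the two hypotheses exchanges $a$ and $b$ and negates all log-odds. We call the resulting version of a statement its *mirror*.

The increment $\Delta(x)=G_0(x)-x$ is nonincreasing. For $x\ge0$,
$$S_0(x)\le e^{-x}S_1(x),\qquad cS_1(x)\le\Delta(x)\le CS_1(x),\qquad F_h(x)\ge e^{-CS_h(x)}.\tag{3}$$
For the middle claim, note that $S_1-S_0\le\Delta\le S_1/F_1(0)$, and that $S_0/S_1$ is nonincreasing and less than 1 at $x=0$. The last claim follows from $F_h(x)\ge F_h(0)>0$. If $\overline\ell=\infty$, then $\Delta(x)\sim S_1(x)$ as $x\to\infty$.

Let $t_n=G_0^{n-1}(\tau_n)$ be the threshold of agent $n$ when she sees only zeros. Let $s$ be the time of the first decision 1. Put
$$\alpha=\mathbb P_0\{s\le N\}=1-\prod_{n\le N}F_0(t_n),\qquad \beta=\mathbb P_1\{s>N\}=\prod_{n\le N}F_1(t_n).$$

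## III. General Likelihoods

We first show that, up to a constant factor, no beliefs make a run easier to break than it is for an unbiased Bayesian.

**Lemma 1.** For any beliefs and any history ending in 0, the next $k$ decisions are all 0 with probability at least $c$ under $H=0$, and at least $ca_k$ under $H=1$.

*Proof:* Let $\xi_0=0$ and $\xi_i=\min_{u\ge\xi_{i-1}}G_0(u)$. By induction, $\xi_{i-1}\le\xi_i\le x_i$. By (2), every log-odds is at least $\xi_i$ after $i+1$ consecutive zeros. If $u$ attains the minimum defining $\xi_i$, then $\xi_{i-1}\le u\le\xi_i$, so
$$\Delta(\xi_i)\le\Delta(u)=\xi_i-u\le\xi_i-\xi_{i-1}.$$
Together with (3), this gives
$$\sum_{i\ge1}S_0(\xi_i)\le C\sum_{i\ge1}e^{-\xi_i}(\xi_i-\xi_{i-1})\le C.\tag{4}$$
Hence $\prod_{i\ge0}F_0(\xi_i)\ge c$, which is the first claim. The second follows from
$$\prod_{i<k}F_1(\xi_i)=\prod_{i<k}F_0(\xi_i)e^{-\Delta(\xi_i)}\ge c\,e^{-\Delta(0)-\xi_{k-1}}\ge ca_k.\qquad\blacksquare$$

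The next lemma is the usual change of measure for a common belief.

**Lemma 2.** If all agents have the same belief $\tau_n=T\ge0$, then for every $M\ge0$,
$$\mathbb P_1\{s>M\}\le e^{T-t_{M+1}},\qquad \mathbb P_0\{M<s<\infty\}\le e^{-t_{M+1}}.$$

*Proof:* The increments $\Delta(t_n)$ telescope, so $\mathbb P_1\{s>M\}=e^{T-t_{M+1}}\,\mathbb P_0\{s>M\}$. This gives the first bound. With (3), it also gives $\mathbb P_0\{s=n\}\le e^{-T}\mathbb P_1\{s=n\}$. Summing over $n>M$ yields the second bound. $\blacksquare$

**Theorem 1.** For every likelihood satisfying the assumptions of Sec. II:

1. $R_N^*\ge c\min\{a_N,b_N\}=e^{-o(N)}$.
2. If the beliefs $q_1,q_2,\dots$ do not depend on $N$, then $R_N\ge c'\max\{a_N,b_N\}$, where $c'>0$ may depend on the beliefs.
3. $R_N^*\to0$ if and only if $L$ is unbounded on at least one side.

*Proof:* 1) Lem. 1 and its mirror give $R_N\ge c\,(F_1(\tau_1)a_N+S_0(\tau_1)b_N)$. Either $F_1(\tau_1)\ge F_1(0)$ or $S_0(\tau_1)\ge S_0(0)$. Also $\Delta(x_k)\to0$, so $x_N=o(N)$, and likewise $y_N=o(N)$.

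2) If some agent decides 1 with positive probability under $H=0$, the mirror of Lem. 1 gives $R_N\ge c'b_N$ for all later $N$. Part 1 covers the finitely many earlier $N$. Otherwise all agents decide 0 under both hypotheses, and $R_N=c_{01}(1-p_0)$. The bound $R_N\ge c'a_N$ is the mirror statement.

3) If $L$ is bounded, so are $x_k$ and $y_k$, and part 1 applies. Now suppose, by symmetry, that $\overline\ell=\infty$, and give all agents the belief $T\ge0$. Since $\Delta$ is positive and nonincreasing, the log-odds tends to infinity along any run of zeros. By Lem. 2, under $H=1$ every such run ends almost surely. By the mirror of Lem. 1, each run of ones is permanent with conditional probability at least $c$. Thus $\mathbb P_1\{\widehat H_N=0\}\to0$. Lem. 2 also gives $\mathbb P_0\{\widehat H_N=1\}\le e^{-T}$, and $T$ is arbitrary. $\blacksquare$

The correct prior is therefore limited by the worse tail of $L$, whereas part 1 involves only the better tail. The following example shows that the resulting gap can be as wide as Thm. 1 permits.

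**Theorem 2.** Let $r_N=o(N)$ and $\delta_N\to0$ be positive sequences. There is a likelihood, with $L$ unbounded on both sides, such that for all large $N$,
$$R_N^\circ\ge\delta_N\qquad\text{and}\qquad R_N^*\le e^{-r_N}.$$
The second bound is attained by a common belief that depends on $N$.

*Proof:* Given in App. A. $\blacksquare$

## IV. Order-Preserving Likelihoods

Following [2, Thm. 3], we call the likelihood *order preserving* if $G_0$ and $G_1$ are nondecreasing. If $F_0$ is log-concave, then $F_0(x-z)/F_0(x)$ is nondecreasing in $x$ for each $z>0$, so $G_0$ is nondecreasing by (1). In the same way, log-concavity of $S_1$ makes $G_1$ nondecreasing. Hence a log-concave density of $L$ suffices, as is known from [8].

All likelihoods in this section and the next are order preserving. The first consequence is that, after one disagreement, all agents have the same log-odds up to a single step of the recursion.

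**Lemma 3.** After a history ending in $k\ge1$ zeros, the log-odds of every later agent is at least $x_{k-1}$. It is at most $x_k$ if it was at most 0 just before these zeros, and in particular if they follow a 1.

*Proof:* By (2), the log-odds is nonnegative after a 0 and nonpositive after a 1. Now apply the monotone map $G_0$ repeatedly. $\blacksquare$

Define
$$\epsilon_k=F_1(-y_k),\qquad \Sigma_N=\sum_{k=0}^Na_k.$$
Here $\epsilon_k$ measures the chance that a correct run of $k$ ones is broken by mistake.

Call a positive nonincreasing sequence $(u_k)$ *doubling* if $u_k\le Cu_{2k+1}$ for all $k\ge0$. Iterating this inequality gives $u_{\lfloor N/r\rfloor}\le Cr^Cu_N$ for $r\ge1$. From now on, $(\bar\epsilon_k)$ is any fixed doubling sequence with $\bar\epsilon_k\ge\epsilon_k$, and constants may depend on it.

**Lemma 4.** The sequences $(a_k)$ and $(b_k)$ are doubling, and $\sum_k\epsilon_k<\infty$. Moreover, for $x\ge0$, $k\ge0$, and $i\le j$,
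$$S_1(x)\le Ce^xS_0(x),\qquad S_1(x_k)\le\frac C{k+1},\qquad \epsilon_k\le\frac{Cb_k}{k+1},\tag{5}$$
$$c\,\frac{a_j}{a_i}\le\prod_{k=i}^{j-1}F_1(x_k)\le\frac{a_j}{a_i}.\tag{6}$$

*Proof:* For $0\le x<\overline\ell$, monotonicity gives
$$\frac{e^xS_0(x)}{S_1(x)}=\mathbb E_1[e^{x-L}\mid L>x]=e^{G_1(x)}\ge b_1.$$
This is the first bound in (5). Choose $D$ with $e^{-D}\le b_1/2$. The expectation above is at most $1-S_1(x+D)/S_1(x)+b_1/2$, so
$$S_1(x+D)\le(1-b_1/2)\,S_1(x).$$
If $S_1(x_k)>0$, this geometric decay and (3) give
$$ck\le\sum_{i<k}\frac{x_{i+1}-x_i}{S_1(x_i)}\le\int_0^{x_k}\frac{du}{S_1(u)}\le\frac C{S_1(x_k)}.$$
This proves the second bound in (5). Its mirror, with $F_1(-y)\le e^{-y}F_0(-y)$, proves the third. It also gives $x_{2k+1}-x_k\le(k+1)\Delta(x_k)\le C$, so $(a_k)$ is doubling, and so is $(b_k)$.

Finally, $\xi_k=x_k$ in the proof of Lem. 1. Thus (4) gives $\prod_kF_0(x_k)\ge c$, and (6) follows from $F_1=F_0e^{-\Delta}$. The mirror of (4) gives $\sum_k\epsilon_k<\infty$. $\blacksquare$

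In particular, $\bar\epsilon_k=Cb_k/(k+1)$ is always an admissible choice.

Call a history *fresh* if it ends in 1, or if it ends in a 0 just before which all later agents had nonpositive log-odds. Let $w_N$ be the supremum, over all beliefs and fresh histories, of the probability under $H=1$ that the decision $N$ steps after the end of the history is 0.

**Lemma 5.** We have $w_N\le C(a_N+\bar\epsilon_N\Sigma_N)$. In particular, $w_N\le C(a_N+b_N)$.

*Proof:* Given in App. B. $\blacksquare$

We can now state the main result. The case $a_N>b_N$ is covered by its mirror.

**Theorem 3.** For an order-preserving likelihood, $R_N^\circ\asymp\max\{a_N,b_N\}$. For every $N$ with $a_N\le b_N$,
$$c\left(\sqrt{a_Nb_N}+\epsilon_N\Sigma_N\right)\le R_N^*\le C\left(\sqrt{a_Nb_N}+\bar\epsilon_N\Sigma_N\right).\tag{7}$$
The upper bound is attained when all agents hold the belief $q$ given by
$$\frac q{1-q}=\frac{c_{01}}{c_{10}}\sqrt{\frac{b_N}{a_N}}.\tag{8}$$

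*Proof:* Given in App. C. $\blacksquare$

The two sides of (7) agree whenever $(\epsilon_k)$ is doubling, or $\bar\epsilon$ can be chosen to make the second term negligible. In these cases, choosing $N$ separate beliefs gains only a constant factor over (8). Note that (8) does not involve $p_0$. It favors the hypothesis whose wrong herds are easier to break.

## V. Risk Exponents

We begin with the setting of the numerical examples in [2] that have equal noise levels.

**Corollary 1.** Suppose the likelihood is order preserving, and the law of $L$ under $H=1$ equals that of $-L$ under $H=0$. Then $R_N^\circ/R_N^*$ is bounded uniformly in $N$. This applies to additive Gaussian noise.

*Proof:* Here $a_N=b_N$, so Thms. 1 and 3 give $R_N^*\asymp R_N^\circ\asymp a_N$. $\blacksquare$

For asymmetric likelihoods, define the *tail scales* $A,B\in[0,\infty)$ by
$$1+A=\lim_{x\to\infty}e^{-G_1(x)},\qquad 1+B=\lim_{x\to-\infty}e^{G_0(x)}.$$
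With equal costs, these limits are $1/g_2(1^-)$ and $g_1(0^+)$ in the notation of [2, Thm. 3]. If under $H=1$ the overshoot $L-x$, given $L>x$, converges to an exponential law, then $A$ is its mean.

**Lemma 6.** If $A>0$, then $kS_1(x_k)\to A$, and hence $a_N=N^{-A+o(1)}$.

*Proof:* Since $A>0$, we have $\overline\ell=\infty$ and $x_k\to\infty$. Let $g=e^{G_1}$, so that $g(x)\to1/(1+A)$. Put
$$I(x)=\int_x^\infty e^uS_0(u)\,du=S_1(x)-e^xS_0(x)=S_1(x)(1-g(x)).$$
Then $-(\log I)'=g/(1-g)\to1/A$. Since $x_{k+1}-x_k\sim S_1(x_k)\to0$,
$$\frac1{I(x_{k+1})}-\frac1{I(x_k)}\sim\frac{S_1(x_k)}{A\,I(x_k)}\to\frac{1+A}{A^2}.$$
Thus $kI(x_k)\to A^2/(1+A)$, which gives $kS_1(x_k)\to A$. Summing the increments gives $x_N\sim A\log N$. $\blacksquare$

**Corollary 2.** For an order-preserving likelihood with $A\ge B>0$,
$$R_N^\circ=N^{-B+o(1)},\qquad R_N^*=N^{-\min\{(A+B)/2,\;B+1\}+o(1)}.$$
Moreover, $R_N^\circ/R_N^*\le CN$, and $R_N^\circ/R_N^*\asymp N$ if $A>B+2$.

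*Proof:* The mirror of Lem. 6 gives $b_N=N^{-B+o(1)}$ and $kF_0(-y_k)\to B$. By (1),
$$\epsilon_k=b_k\,e^{-G_0(-y_k)}F_0(-y_k)\asymp\frac{b_k}{k+1}.$$
Hence, when $a_N\le b_N$, (7) reads
$$R_N^*\asymp\sqrt{a_Nb_N}+b_N\Sigma_N/N.$$
This covers all large $N$ if $A>B$. If $A=B$, the mirror covers the remaining $N$.

Since $\Sigma_N=N^{\max\{1-A,0\}+o(1)}$, the second term has exponent $B+\min\{1,A\}$. The value $A+B$ exceeds $(A+B)/2$, so it never determines the minimum. The bound on the ratio follows from $\Sigma_N\ge1$. If $A>B+2$, then $\Sigma_N$ is bounded and the second term dominates. $\blacksquare$

Every pair $(A,B)$ of positive scales occurs. Let $Y$ be $\mathrm{Beta}(1/B,\,1+1/A)$ under $H=0$ and $\mathrm{Beta}(1+1/B,\,1/A)$ under $H=1$. Up to a shift, $L$ equals $\log\frac Y{1-Y}$, which has a log-concave density with the required tails. For $A=4$ and $B=1$, the risk is $N^{-1+o(1)}$ with the correct prior and $N^{-2+o(1)}$ with optimal beliefs. Increasing $A$ further does not improve the exponent.

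Incorrect beliefs can also make a cascade learn when it otherwise would not. In *energy detection*, each agent observes $d\ge2$ independent centered Gaussian samples. Their variance is $1$ under $H=0$ and $1+A$ under $H=1$.

**Corollary 3.** In energy detection, $R_N^\circ$ is bounded away from zero, whereas
$$R_N^*=N^{-\min\{A/2,\;d/(d-2)\}+o(1)}.$$
For $d=2$, the second entry of the minimum is read as $\infty$.

*Proof:* Here $\underline\ell=-\frac d2\log(1+A)$. Under $H=1$, the variable $L-\underline\ell$ is gamma distributed with shape $d/2$ and scale $A$. The density is log-concave, $b_N\asymp1$, and $a_N=N^{-A+o(1)}$ by Lem. 6.

If $d=2$, memorylessness gives $G_1(x)=\underline\ell$ for $x\ge\underline\ell$. So $\epsilon_k=0$ for $k\ge1$, and we take $\bar\epsilon_k=(k+1)^{-A-1}$ in (7).

If $d>2$, then $F_1(\underline\ell+u)\asymp u^{d/2}$ and
$$G_1(\underline\ell+u)=\underline\ell+u-(c+o(1))u^{d/2}\qquad(u\downarrow0).$$
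By monotonicity, $u_k=-y_k-\underline\ell$ stays positive, and it decreases to 0. The increments of $u_k^{1-d/2}$ converge to a positive constant. Hence $\epsilon_k\asymp(k+1)^{-d/(d-2)}$ is doubling. The second term in (7) has exponent $d/(d-2)-\max\{1-A,0\}$. For $A<1$ this exceeds $A$, so the stated minimum follows. $\blacksquare$

## VI. Optimal Beliefs by Water-Filling

We now drop order preservation and consider a class in which the optimization can be done exactly. It includes exponential signals, which are the case $d=2$ above.

**Theorem 4.** Suppose $\underline\ell>-\infty$, and under $H=1$ the hazard rate of $L$ is nonincreasing on $(\underline\ell,\infty)$. Then $R_N^\circ\ge c$. For every $N$, the optimal risk $R_N^*$ is the infimum over $T>\underline\ell$ of
$$c_{10}p_0\,\alpha+c_{01}(1-p_0)\,\beta,\tag{9}$$
evaluated at the thresholds
$$t_1=T,\qquad t_n=\max\{T,x_{n-2}\}\quad(n\ge2).\tag{10}$$

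*Proof:* The first claim follows from part 2 of Thm. 1, since $y_N$ is bounded.

Under $H=1$, the overshoot of $L$ above $x$ increases stochastically in $x\ge\underline\ell$. Hence $G_1(x)\le G_1(\underline\ell)=\underline\ell$ for every $x$. After the first 1, all agents therefore decide 1, and the risk of any beliefs is (9).

Both densities of $L$ are nonincreasing on $(\underline\ell,\infty)$, so $F_0$ is log-concave and $G_0$ is nondecreasing. The range of $G_0^{n-1}$ is thus $[x_{n-2},\infty)$ for $n\ge2$. Choosing beliefs is equivalent to choosing $t_1$ freely and each other $t_n$ in this range. A choice $t_1\le\underline\ell$ has risk $c_{10}p_0$, which is the limit of (9) as $T\downarrow\underline\ell$. So assume $t_1>\underline\ell$.

Put $v_n=-\log F_1(t_n)$, and define $\psi$ by $\psi(-\log F_1(t))=-\log F_0(t)$. Its derivative is $e^{-G_0(t)}$, so $\psi$ is convex. By continuity, some $T$ makes (10) give the same $\beta$ as the given thresholds. Let $v_n^*$ be the corresponding values.

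For each $n$, either $\psi'(v_n^*)=e^{-G_0(T)}$, or else $\psi'(v_n^*)\le e^{-G_0(T)}$ and $v_n\le v_n^*$. Therefore
$$\sum_n\big(\psi(v_n)-\psi(v_n^*)\big)\ge e^{-G_0(T)}\sum_n(v_n-v_n^*)=0.$$
Thus (10) gives the same $\beta$ and no larger $\alpha$. $\blacksquare$

For large $T$, the first agent is strongly biased toward $H=0$. Each successor is less biased, by exactly the amount that cancels the evidence she reads into one more zero. This continues until no belief can cancel that evidence any longer.

**Corollary 4.**

1. For exponential signals with mean $1$ under $H=0$ and mean $1+A$ under $H=1$,
$$R_N^*\sim2\sqrt{c_{10}c_{01}p_0(1-p_0)(1+A)}\,\left(\frac A{eN}\right)^{A/2}.$$
2. Let $S_1(x)=(1+x-\underline\ell)^{-\gamma}$ for $x\ge\underline\ell$, where $\gamma>0$ and $\underline\ell$ is fixed by $\mathbb E_1[e^{-L}]=1$. With $\theta=1/(1+\gamma)$,
$$-\log R_N^*\sim\frac{(N/\theta)^\theta}{2-\theta}.$$
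The best common belief attains only $-\log R_N\sim(N/\theta)^\theta/(2^{1/\theta}-1)^\theta$, which has a strictly smaller constant.

*Proof:* Given in App. D. $\blacksquare$

In part 2, diversity of beliefs improves the exponent itself. This contrasts with Thm. 3, where under the regularity condition it is worth only a constant factor.

## VII. Conclusion

For identical continuous likelihoods, the value of incorrect beliefs in a long cascade is governed by the asymmetry between the two tails of the log-likelihood ratio. With symmetric order-preserving likelihoods, including the Gaussian ones of [2], the gain is bounded. With order preservation and two exponential tails, the gain is at most of order $N$, and this order is attained. Without order preservation, beliefs can turn arbitrarily slow learning into nearly exponential learning. Any unbounded gain in the order-preserving class requires beliefs tuned to $N$, by part 2 of Thm. 1 and Thm. 3.

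We have not treated agents with different likelihoods. The bounds in (7) may also differ for irregular order-preserving likelihoods whose sequence $(\epsilon_k)$ is not doubling.

## Appendix A: Proof of Theorem 2

We may assume $r_N\to\infty$. Let $\eta_j=\sup_{N>4^{j-1}}r_N/N$, which tends to 0. Choose a probability density $\mu_+$ supported on $\bigcup_{j\ge1}[4^j-1,4^j]$, with tails so heavy that
$$\eta_j^{-1}\int_{4^j}^\infty\mu_+\to\infty.$$
Choose $N_1<N_2<\cdots$ with $\delta_N\le e^{-2i}$ for $N\ge N_i$. Choose a positive probability density $\mu_-$ on $(-\infty,0)$, with tails so light that
$$\int_{-\infty}^{-i}e^{-l}\mu_-(l)\,dl\le\frac1{N_{i+1}}\qquad(i\ge1).$$
Since $\int e^{-l}\mu_+<1<\int e^{-l}\mu_-<\infty$, some mixture $f_1$ of $\mu_+$ and $\mu_-$ with positive weights satisfies $\int e^{-l}f_1=1$. Put $f_0=e^{-l}f_1$. A signal with these two densities has $L=Y$, which is unbounded on both sides.

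*Correct prior.* By the mirror of (3), $y_{k+1}-y_k\le CF_0(-y_k)$. For $N_i\le N<N_{i+1}$, it follows that
$$y_N\le i+C+CNF_0(-i)\le i+C.$$
Part 2 of Thm. 1 gives $R_N^\circ\ge ce^{-i}$, which exceeds $\delta_N$ for large $i$.

*Incorrect belief.* For $4^{j-1}<N\le4^j$, give all agents the belief $T=4^j\ge N$. For large $N$ we have $\Delta(T)\le1/2$, so $T\le t_n\le3T/2$ for $n\le N$. The signal has no mass in $(T,4T-1)$. Hence, for large $N$,
$$\beta=(1-S_1(T))^N\le e^{-NS_1(T)}\le e^{-2r_N}.$$
If $s\le N$, then by (1) the common log-odds after time $s$ is at most $3T/2-(4T-1)\le-T$. By the mirror of Lem. 2, under $H=1$ a zero ever follows with probability at most $e^{-T}$. Lem. 2 also gives $\alpha\le e^{-T}$. Altogether,
$$R_N\le C(e^{-2r_N}+e^{-N})\le e^{-r_N}$$
for large $N$. $\blacksquare$

## Appendix B: Proof of Lemma 5

All probabilities are under $H=1$, conditional on a fresh history that ends at time $m$. Put $\sigma_0=m$. Let $\rho_j$ be the first time at or after $\sigma_{j-1}$ with decision 0, and let $\sigma_j$ be the first time after $\rho_j$ with decision 1. Write $M_j=\rho_j-\sigma_{j-1}$ and $K_j=\sigma_j-\rho_j$. The history at each finite $\rho_j$ is fresh. We use three bounds.

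- By the mirror of Lem. 1, each run of ones is permanent with conditional probability at least $c$. So $\mathbb P\{\sigma_{j-1}<\infty\}\le\zeta^{j-2}$ for some constant $\zeta\in(0,1)$.
- Given the past up to $\sigma_{j-1}$, the mirror of Lem. 3 gives $\mathbb P\{M_j=k\}\le\epsilon_{k-1}$ for $k\ge1$.
- Given the past up to $\rho_j$, Lem. 3 and (6) give $\mathbb P\{K_j>k\}\le\prod_{i=1}^kF_1(x_i)\le Ca_k$.

Suppose the decision at time $m+N$ is 0. Then $\rho_J\le m+N<\sigma_J$ for some $J$, so $\sum_{j\le J}(M_j+K_j)>N$. Put $n_j=\lfloor N/(4j^2)\rfloor$. Since $2\sum_jn_j\le N$, some $j\le J$ has $K_j>n_j$ or $M_j>n_j$.

The first case has probability at most $C\zeta^{j-2}a_{n_j}$. In the second case, each possible value of $M_j$ has conditional probability at most $\epsilon_{n_j}$. Distinct values leave distinct remaining horizons $m+N-\rho_j\in\{0,\dots,N-1\}$. Summing over $j$, and using that $(a_k)$ is doubling, we obtain
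$$w_N\le Ca_N+\tilde\epsilon_N\sum_{i<N}w_i,\qquad \tilde\epsilon_N=\sum_{j\ge1}\zeta^{j-2}\epsilon_{n_j}.\tag{11}$$
By Lem. 4,
$$\sum_{N\ge0}\tilde\epsilon_N=\sum_{j\ge1}4j^2\zeta^{j-2}\sum_{k\ge0}\epsilon_k<\infty.$$
The partial sums $W_N=\sum_{i\le N}w_i$ satisfy $W_N\le(1+\tilde\epsilon_N)W_{N-1}+Ca_N$, and therefore $W_N\le C\Sigma_N$. Since $(\bar\epsilon_k)$ is doubling, $\tilde\epsilon_N\le C\bar\epsilon_N$. Substituting both bounds in (11) proves the first claim. The second follows by taking $\bar\epsilon_k=Cb_k/(k+1)$ and using $\Sigma_N\le N+1$. $\blacksquare$

## Appendix C: Proof of Theorem 3

*Upper bounds.* Give all agents the belief $T\ge0$, and put $M=\lfloor N/2\rfloor$. Monotonicity gives $t_{M+1}\ge x_M$. By Lem. 2 and doubling,
$$\mathbb P_1\{s>M\}\le Ce^Ta_N,\qquad \mathbb P_0\{M<s<\infty\}\le Ca_N,\qquad \mathbb P_0\{s\le M\}\le e^{-T}.$$
If $s\le M$, at least $N/2$ steps remain. The history up to time $s$ ends in a 1, just before which all log-odds were nonnegative. It is therefore fresh both for Lem. 5 and for its mirror. Consequently,
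$$
\begin{aligned}
\mathbb P_1\{\widehat H_N=0\}&\le C\,(e^Ta_N+\bar\epsilon_N\Sigma_N),\\
\mathbb P_0\{\widehat H_N=1\}&\le C\,(a_N+e^{-T}b_N).
\end{aligned}\tag{12}
$$
When $a_N\le b_N$, the choice $e^T=\sqrt{b_N/a_N}$ is (8), and it gives the upper bound in (7).

For the correct prior, $T$ is fixed. Then (12), or its mirror if $T<0$, gives $R_N^\circ\le C(a_N+b_N)$. The reverse bound is part 2 of Thm. 1.

*Lower bound: reduction.* Fix arbitrary beliefs, and suppose $a_N\le b_N$. The mirror of Lem. 1 gives
$$R_N\ge c\,(\alpha b_N+\beta).\tag{13}$$
By (5), both terms on the left of (7) are at most $Cb_N$. So we are done if $\alpha\ge S_0(0)$. We are also done if $\alpha=0$, since then $\beta=1$.

Assume $0<\alpha<S_0(0)$. Then $t_n>0$ for every $n\le N$, and
$$\sum_{n\le N}S_0(t_n)\le-\log(1-\alpha)\le C\alpha.$$
Lem. 3 also gives $t_n\ge x_{n-2}$ for $n\ge2$.

*The term $\sqrt{a_Nb_N}$.* Put $T=\log(1/\alpha)>0$. Let $m\ge1$ be the least index with $x_m\ge T$, or $m=N$ if no such index is at most $N$. In either case $x_{m-1}<T$. Considering $t\le T$ and $t>T$ separately, (5) gives
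$$S_1(t)\le Ce^TS_0(t)+S_1(T)\qquad(t\ge0).$$
Using (5) once more,
$$\sum_{n\le\min\{m+1,N\}}S_1(t_n)\le Ce^T\alpha+(m+1)S_1(x_{m-1})\le C.$$
By (3), the corresponding factors of $\beta$ have product at least $c$. If any factors remain, then $a_m\le\alpha$, and by (6) their product is at least
$$\prod_{k=m}^{N-2}F_1(x_k)\ge c\,\frac{a_N}{a_m}\ge c\,\frac{a_N}\alpha.$$
Hence $\beta\ge c\min\{1,a_N/\alpha\}$. By (13) and the inequality of arithmetic and geometric means, $R_N\ge c\sqrt{a_Nb_N}$.

*The term $\epsilon_N\Sigma_N$.* Now put $M=\lceil N/2\rceil$. Since $t_1>0$, we have $\mathbb P_1\{s\ge2\}\ge F_1(0)$.

Suppose first that $\mathbb P_1\{s>M\}\ge F_1(0)/2$. Then (6) and doubling give $\beta\ge c\,a_{N-1}/a_{M-1}\ge c$, and we are done.

Otherwise $N\ge3$ and $\mathbb P_1\{2\le s\le M\}\ge F_1(0)/2$. Condition on such a value of $s$, and fix $n$ with $M<n\le N$. Under $H=1$, consider the following three events in turn.

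- The ones continue through time $n-1$. By the mirror of Lem. 1, this has probability at least $c$.
- Agent $n$ decides 0. The ones follow a zero, so her threshold is at least $-y_{n-s}$ by the mirror of Lem. 3. This has conditional probability at least $\epsilon_N$.
- The zeros continue through time $N$. By Lem. 1, this has conditional probability at least $ca_{N-n}$.

The resulting histories are disjoint for different $(s,n)$. Since $(a_k)$ is nonincreasing,
$$\mathbb P_1\{\widehat H_N=0\}\ge c\,\epsilon_N\sum_{k=0}^{N-M-1}a_k\ge c\,\epsilon_N\Sigma_N.$$
This completes the proof of (7). $\blacksquare$

## Appendix D: Proof of Corollary 4

For the thresholds (10), and also for a common belief $T$, the probability $\alpha$ decreases in $T$ while $\beta$ increases. In both cases
$$\beta=(1-\alpha)\exp\Big(-\sum_{n\le N}\Delta(t_n)\Big).$$
For (10), let $m$ be the least index with $x_m\ge T$. If $1\le m\le N-2$, then $t_n=T$ for $n\le m+1$, and
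$$\sum_{n\le N}\Delta(t_n)=(m+1)\Delta(T)+x_{N-1}-x_m.\tag{14}$$

*Part 1.* For $x\ge\underline\ell=-\log(1+A)$,
$$S_1(x)=e^{-(x-\underline\ell)/A},\qquad S_0(x)=\frac{e^{-x}S_1(x)}{1+A}.$$
By Lem. 6, $a_N=(1+A)S_1(x_N)^A\sim(1+A)(A/N)^A$.

Take $T=x_N/2+z$, with $z$ in a bounded set. Uniformly in $z$, we have $x_m-T\to0$ and $mS_1(T)\to A$. Also $S_0(x_k)\sim(a_k-a_{k+1})/(1+A)$ as $k\to\infty$. Therefore
$$\alpha\sim(m+1)S_0(T)+\sum_{k=m}^{N-2}S_0(x_k)\sim\frac{Ae^{-T}+e^{-T}}{1+A}=e^{-T}.$$
By (14), $\beta\sim e^{T-A}a_N$. Monotonicity of $\alpha$ and $\beta$ shows that large $|z|$ cannot be optimal. Minimizing (9) over $z$ gives
$$R_N^*\sim2\sqrt{c_{10}c_{01}p_0(1-p_0)\,e^{-A}a_N},$$
which is the claim.

*Part 2.* Since $\Delta(x)\sim x^{-\gamma}$, we have $G_0(x)^{1/\theta}-x^{1/\theta}\to1/\theta$ as $x\to\infty$. In particular, $x_N\sim(N/\theta)^\theta$.

Take $T=ux_N$ with $u>0$ fixed. For either family of thresholds,
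$$e^{-T-1}\big(S_1(T)-S_1(T+1)\big)\le S_0(T)\le\alpha\le Ne^{-T},$$
so $-\log\alpha\sim ux_N$.

For (10) with $u<1$, we have $m\sim\theta T^{1/\theta}$. Then (14) gives $-\log\beta\sim(\theta u+1-u)x_N$. The two exponents agree at $u=1/(2-\theta)$.

For a common belief,
$$-\log\beta\sim G_0^N(T)-T\sim\big((u^{1/\theta}+1)^\theta-u\big)x_N.$$
The two exponents agree at $u=(2^{1/\theta}-1)^{-\theta}$.

By monotonicity, any other $T$ makes one of $\alpha,\beta$ at least as large as at the balancing point. These values of $u$ therefore give the optimal exponents in the two families.

Finally, the mean value theorem gives $2^{1/\theta}-(2-\theta)^{1/\theta}=v^{1/\theta-1}>1$ for some $v\in(2-\theta,2)$. Hence $2-\theta<(2^{1/\theta}-1)^\theta$. $\blacksquare$
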